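\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\lvert #1\rvert_{\mathbb{T}}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Exact Publication of Counts from Large Histograms under Pointwise Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many records are needed to publish \emph{exact} counts from a large histogram under \emph{pointwise maximal leakage} (PML). The records are independent, each of the $k$ bins has probability at least $\lambda/k$, and every outcome must leak at most $\eps$. For any workload of counting queries, $(\tau+L/\eps^2)/\lambda$ records suffice up to logarithmic factors, where $L$ measures sensitivity against variance and $\tau$ is an analogue of $L$ modulo one. This is optimal, again up to logarithms, whenever the linear relations among the bins are generated by short ones. For marginal tables of bounded order, the threshold is set by the number of published counts, and $k$ enters only through logarithms. For the $r$-way marginals of $d$ binary attributes we prove an all-or-nothing law with no logarithmic gap. Below a constant multiple of $d^{r+1}/(\lambda\eps^2)$ records, the optimal error has the same order as under differential privacy. Above a larger multiple, it is zero with high probability.
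\end{abstract}

\begin{IEEEkeywords}
Privacy, pointwise maximal leakage, differential privacy, counting queries, contingency tables.
\end{IEEEkeywords}

\section{Introduction}
Censuses, surveys and medical studies record many attributes per person. The histogram of such a database has far more bins than records, so the curator publishes selected counts, typically low-order marginal tables. Under \emph{differential privacy} (DP)~\cite{dmns}, these counts must be perturbed however large the database is. The reason is that DP makes no use of an adversary's uncertainty about the data.

\emph{Pointwise maximal leakage} (PML)~\cite{pml} can account for that uncertainty. Bounding the PML of each record under all product distributions is equivalent to DP~\cite{rethinking}, so restricting the distributions isolates the value of context. Saeidian \emph{et al.}~\cite{source} assumed that every bin has probability at least $\alpha$ and found the exact leakage of a histogram with Laplace noise. It is smaller than the DP parameter by a factor of about $1-\alpha$. Since $\alpha\le1/k$, the gain disappears when the number of bins $k$ is large, and they left open the analysis of methods meant for that regime, such as clustering and transforms. Zhao \emph{et al.}~\cite{zhao} extended the Laplace calculation to linear queries and raised the problem of finding optimal mechanisms.

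Both works lead to the same question: how much is context worth when $k$ is large and the mechanism may be chosen freely? We show that it can remove the noise altogether, even when almost every bin is empty, and we determine when this happens.

\textbf{Contributions.} We keep the privacy model of~\cite{source} and write $\lambda=k\alpha$. We ask for a mechanism that returns all requested counts exactly, with high probability on every database.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the required number of records for \emph{every} counting workload by two parameters, which play the role that sensitivity plays in DP. A converse matches it up to logarithms for all workloads whose linear relations are generated by short ones.
\item Theorem~\ref{thm:tables} treats any family of marginal tables of bounded order, over arbitrary alphabets. If it contains $m$ linearly independent counts, the threshold is $m/(\lambda\eps^2)$ up to logarithms.
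\item Theorem~\ref{thm:binary} treats all $r$-way marginals of $d$ bits, equivalently the low-order Fourier coefficients used in~\cite{barak}. Although $k=2^d$, the threshold is $\Theta_r(d^{r+1}/(\lambda\eps^2))$. Below it, context improves the optimal error by at most a constant factor.
\end{itemize}

\textbf{Other related works.} The idea that other records can serve as noise comes from noiseless and distributional privacy~\cite{bhaskar,bassily,desfontaines}. Extracting a uniform component from each record is the privacy blanket technique of~\cite{blanket}. The guarantees for exact counts in these works allow a small probability of a privacy failure, and those for histograms need well-populated bins. We allow neither. Under DP, the optimal error for marginals was found by Nikolov~\cite{nikolov}.

Local limit theorems for lattice sums in high dimension~\cite{klp} describe typical outcomes, whereas PML constrains all outcomes. We instead prove a ratio inequality that holds at every point. It is modeled on an inequality of Regev and Stephens-Davidowitz for lattice Gaussians~\cite{rsd}, whose doubling idea we borrow, and on its extension to symmetric random walks by Price~\cite{price}. Our walks are not symmetric. This creates cancellations and an error term, and most of the proof is devoted to controlling them.

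\section{Preliminaries}
\subsection{Notation}
Logarithms are natural, $\mu$ is the uniform distribution on $[k]=\{1,\dots,k\}$, and $\mathbf 1_j$ is the point mass at $j$. Convolution is denoted by $*$ and total variation distance by $\TV$. For $f:[k]\to\bR$, the quantities $\|f\|_2$ and $\mathrm{Var}f$ refer to $\mu$. The distance from $t$ to the nearest integer is $\tn{t}$. The positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

\subsection{Pointwise Maximal Leakage}
Let $X=(D_1,\dots,D_n)$ be a database, and identify each record with its bin in $[k]$. For a mechanism $M_{Y\mid X}$, the PML from $D_i$ to an outcome $y$ is~\cite{pml}
\[
\ell(D_i\to y)=\log\max_{j\in[k]}\frac{M_{Y\mid D_i}(y\mid j)}{M_Y(y)} .
\]
Following~\cite{source}, $\cQ_\alpha$ is the set of product distributions with $P_{D_i}(j)\ge\alpha$ for all $i,j$. Equivalently, each $P_{D_i}$ is a mixture that gives weight $\lambda=k\alpha$ to $\mu$.

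\begin{definition}
A mechanism is \emph{$\eps$-private} if $\ell(D_i\to y)\le\eps$ for all $i$, $y$ and $P_X\in\cQ_\alpha$. It is \emph{$\delta$-exact} for a query $S$ if, on every database $x$, it outputs $S(x)$ with probability at least $1-\delta$. The \emph{threshold} $n^*$ is the least positive integer such that a mechanism with both properties exists for all $n\ge n^*$.
\end{definition}

Note that $\delta$ concerns accuracy only. We assume throughout that $0<\lambda\le1/2$, $0<\eps\le1$ and $0<\delta\le10^{-4}$.

For $z\in[k]^n$, let $\bP_z$ denote probability under the prior $D_i\sim\lambda\mu+(1-\lambda)\mathbf 1_{z_i}$. If $z$ and $z'$ differ in at most $t$ places, an $\eps$-private mechanism satisfies
\begin{equation}\label{eq:group}
\bP_z(Y\in E)\le e^{\eps t}\,\bP_{z'}(Y\in E)
\end{equation}
for every event $E$. Indeed, if they differ only in place $i$, then $\max_j\bP_{z'}(Y\in E\mid D_i=j)$ lies between the two sides. Once a bin $j_0$ has been chosen, $\bP_0$ stands for $\bP_{(j_0,\dots,j_0)}$.

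\subsection{Counting Workloads}
A \emph{workload} is a map $w:[k]\to\{0,1\}^m$, and its answer is $S(x)=\sum_iw(x_i)$. As $n$ is public and dependent counts can be recomputed, we assume that the $m\ge2$ coordinates of $w$ are linearly independent and that one of them is the constant $1$. Let $V\subseteq\bR^k$ be their span and let $\Lambda=V\cap\bZ^k$. For $f=\langle a,w\rangle\in V$ and $s\in\bR^m$, write $s(f)=\langle a,s\rangle$. Put
\[
\cE(f)=\bE_\mu\tn{f}^2,\qquad \rho(f)=\min_{g\in\Lambda}\|f-g\|_\infty .
\]
We call $\cE(f)$ the \emph{energy} of $f$. Fix $\theta=1/32$. A subset of $V$ is \emph{separated} if $\rho(f-f')\ge\theta$ for all distinct members. Let $\cN(u)$ be the largest size of a separated set whose members have energy at most $u$.

\begin{definition}
The \emph{real} and \emph{modular sensitivities} are
\[
L=\max_{\substack{f\in V\\ \mathrm{Var}f>0}}\frac{(\max f-\min f)^2}{\mathrm{Var}f},\qquad
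\tau=\sup_{u>0}\frac{\log\cN(u)}{u}.
\]
\end{definition}

The second parameter is needed because exact counts can leak through their residues. Suppose that three queries take the patterns $000$, $110$, $101$ and $011$ equally often, and $111$ on one further bin. Then $L=O(1)$. Yet the sum of the three counts reveals the parity of that bin's count, and $\tau\ge k$.

We record three elementary facts. First, let $b_1=1,\dots,b_m$ be an orthonormal basis of $V$. Then $L=\max_{j,j'}\sum_l(b_l(j)-b_l(j'))^2$, and the average of this sum is $2(m-1)$. Hence $m\le L\le2k$. Second, considering the sets $\{0,f\}$ gives
\[
u_0:=\inf\{\cE(f):\rho(f)\ge\theta\}\ge(\log2)/\tau .
\]
Third, modulo $\Lambda$ every $f$ has coefficients $a\in[0,1)^m$. Subdividing this cube shows that for $0<\xi\le1$,
\begin{equation}\label{eq:net}
\begin{gathered}
V/\Lambda\text{ splits into at most }(2m/\xi)^m\text{ parts,}\\
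\text{with }\rho(f-f')<\xi\text{ inside each part.}
\end{gathered}
\end{equation}
In particular, $\log\cN(u)\le m\log(64m)$ for all $u$.

\begin{definition}
A workload is \emph{$\omega$-local} if $V^\perp$ is spanned by integer vectors of $\ell_1$-norm at most $\omega$.
\end{definition}

Clusterings of the bins are $2$-local, and we shall see that marginal tables are local. For an $\omega$-local workload and $\theta'=\min\{\theta,1/\omega\}$,
\begin{equation}\label{eq:local}
\rho(f)\ge\theta\quad\Longrightarrow\quad\max_j\tn{f(j)}\ge\theta' .
\end{equation}
Otherwise, round $f$ to $g\in\bZ^k$. The inner product of $g$ with each spanning vector is an integer of modulus less than one. So $g\in\Lambda$ and $\rho(f)<\theta$.

\section{PML Analysis of Counting Workloads}
\begin{theorem}\label{thm:main}
Every workload satisfies
\[
\frac{cL}{\lambda\eps^2}\le n^*\le\frac C\lambda\Big(\tau+\frac L{\eps^2}\Big)\log k\,\log\frac{\tau}{\alpha\eps\delta}.
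\]
Every $\omega$-local workload also satisfies
\[
n^*\ge\frac{c_\omega\,\tau}{\lambda\log^2k},
\]
where $c_\omega>0$ depends only on $\omega$.
\end{theorem}

The upper bound takes three steps. We show that the law of the answer is nearly log-convex along the directions in which one record can move it, apart from a contribution of bad samples. We then show that rarely applied noise turns this into privacy, provided that the bad contribution can be covered by translates of the law itself. Finally we prove that such a cover exists.

\subsection{A Pointwise Ratio Bound}
Call a sequence $x$ of bins \emph{$G$-good} if
\[
\sum_i\tn{f(x_i)}^2\ge G\,\cE(f)\quad\text{for all }f\in V .
\]
Draw $N$ bins independently from an arbitrary distribution $p$. Let $P$ be the law of their answer, and let $B(s)$ be the probability that the answer is $s$ and the sample is not $G$-good. Energy is always computed with $\mu$. In this subsection $v=w(j)-w(j')$ for any bins $j,j'$, and we assume
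\begin{equation}\label{eq:cond}
G\ge2\tau,\qquad 2L/G+4e^{-Gu_0}\le\beta<1 .
\end{equation}

\begin{lemma}\label{lem:convex}
For every $s$,
\[
P(s+v)P(s-v)\ge(1-\beta)P(s)\big(P(s)-B(s)\big).
\]
\end{lemma}

\begin{IEEEproof}
Assume $P(s)>0$. For $h\in[k]^{2N}$, let $c_h(s')$ count the sets $I\subseteq[2N]$ with $\sum_{i\in I}w(h_i)=s'$. For $s'\in\{s,s+v\}$, the constant query forces $|I|=N$. Let $H$ be the concatenation of two independent samples. It is good whenever its first half is, so exchangeability gives
\begin{gather*}
\tbinom{2N}{N}P(s+v)P(s-v)=\bE[c_H(s+v);S(H)=2s],\\
\tbinom{2N}{N}P(s)(P-B)(s)\le\bE[c_H(s);S(H)=2s,H\text{ good}].
\end{gather*}
It suffices to prove $c_h(s+v)\ge(1-\beta)c_h(s)$ for good $h$ with $S(h)=2s$.

Let $K(f)=\prod_i\cos(\pi f(h_i))$. Since $S(h)=2s$, we have $4^NK(f)=e^{-2\pi\mathrm is(f)}\prod_i(1+e^{2\pi\mathrm if(h_i)})$. Orthogonality of characters on the torus $V/\Lambda$, normalized to volume one, yields
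\begin{equation}\label{eq:fourier}
c_h(s+v)=4^N\int_{V/\Lambda}K(f)\cos(2\pi v(f))\,df,
\end{equation}
and likewise for $v=0$. For $z\in\bZ^{2N}$ define the convex \emph{cell}
\[
C_z=\{f\in V:|f(h_i)-z_i|<1/2\text{ for all }i\}.
\]
Goodness, applied to small multiples of $f$, gives $\sum_if(h_i)^2\ge G\|f\|_2^2$. So the cells are bounded and $\Lambda$ permutes the nonempty ones freely. The integral in~\eqref{eq:fourier} is thus a sum over one cell from each orbit.

\emph{The central cell.} On $C_0$ the function $K$ is positive and even. Let $I_0$ be its integral there. The Hessian of $-\log K$ in direction $f$ is at least $\pi^2G\|f\|_2^2\ge\pi^2Gv(f)^2/L$. The Brascamp--Lieb variance inequality~\cite{bl} bounds the second moment of $v(f)$ under the density $K/I_0$ by $L/(\pi^2G)$. Hence $C_0$ contributes at least $(1-2L/G)I_0$.

\emph{Any other cell.} Let $f_z$ maximize $|K|$ on $C_z$. If $f,f'\in C_z$, then $(f-f')/2\in C_0$. The inequality $\cos(a+b)\cos(a-b)\le\cos^2a\cos^2b$ gives
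\[
\sqrt{|K(f)K(f')|}\le|K(f_z)|\,K\big((f-f')/2\big).
\]
The Pr\'ekopa--Leindler inequality~\cite{bl}, applied to the restriction of $|K|$ to $C_z$ and its reflection, now gives $\int_{C_z}|K|\le|K(f_z)|\,I_0$.

\emph{Summing over cells.} Outside the orbit of $C_0$ we have $\rho(f_z)\ge\theta$, so $\cE(f_z)\ge u_0$. Also $|K(f_z)|\le e^{-4G\cE(f_z)}$, because $|\cos\pi t|\le e^{-4\tn{t}^2}$. Consider the orbits with $u\le\cE(f_z)<2u$. A maximal separated set of their maximizers divides them into at most $e^{2\tau u}$ groups. After translations by $\Lambda$, the maximizers in a group are within $\theta$ of a single $f^*$ in the supremum norm.

Within a group, $z_i$ is determined unless $f^*(h_i)$ is within $\theta$ of $\bZ+\frac12$. In that case $z_i$ has two possible values, and $|\cos\pi f_z(h_i)|\le2\pi\theta<1/4$. Therefore $\sum|K(f_z)|^{1/2}\le1$ in each group. The orbits under consideration satisfy
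\[
\sum|K(f_z)|\le e^{2\tau u}e^{-2Gu}\le e^{-Gu}.
\]
Summing over $u=u_0,2u_0,4u_0,\dots$ gives at most $\eta=2e^{-Gu_0}$.

We conclude that $c_h(s+v)\ge4^NI_0(1-2L/G-\eta)$ and $c_h(s)\le4^NI_0(1+\eta)$. By~\eqref{eq:cond}, this proves the claim.
\end{IEEEproof}

For $0<\gamma\le1$, let $\Gamma_v$ be the law of $tv$, where the integer $t$ has probability proportional to $e^{-\gamma|t|/4}$.

\begin{lemma}\label{lem:ratio}
If $\beta\le\gamma/16$, then for every $s$,
\[
P(s+v)\le e^\gamma P(s)+\frac C\gamma\Big[\Big(e^{-\frac{\gamma^2}{64\beta}}P+\frac B\beta\Big)*\Gamma_v\Big](s).
\]
\end{lemma}

\begin{IEEEproof}
Write $P_t=P(s+tv)$ and $B_t=B(s+tv)$, and assume $P_1>e^\gamma P_0$. Let $R=\lfloor\gamma/(8\beta)\rfloor\ge\gamma/(16\beta)$. As long as $B_t\le\beta P_t$, Lemma~\ref{lem:convex} gives $P_{t+1}P_{t-1}\ge e^{-4\beta}P_t^2$. For up to $R$ such steps, the ratio of consecutive terms stays at least $e^{\gamma/2}$.

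So either $P_1\le e^{-\gamma R/2}P_{R+1}$, or there is a first $t\in[R]$ with $B_t>\beta P_t$, and then $P_1\le e^{-\gamma(t-1)/2}B_t/\beta$. The lemma follows from $\Gamma_v(-tv)\ge c\gamma e^{-\gamma t/4}$.
\end{IEEEproof}

We also need both lemmas for certain subspaces. For $J\subseteq[k]^2$, let
\[
V_J=\{f\in V:f(j)=f(j')\text{ for all }(j,j')\in J\}.
\]
This is a rational subspace containing the constants. An element of $\Lambda$ within $\theta$ of $V_J$ in the supremum norm belongs to $V_J$. Hence both proofs apply unchanged, with the same $L,\tau,u_0$, if goodness is required only on $V_J$ and answers that agree on $V_J$ are identified.

\subsection{The Mechanism}
\begin{lemma}\label{lem:mech}
There are constants $c_0,C_0$ with the following property. Put
\[
N=\Big\lfloor\frac{\lambda(n-1)}2\Big\rfloor,\quad\zeta=\frac{\eps\delta}k,\quad\beta=\frac{c_0\eps^2}{\log(1/\zeta)} .
\]
Define $P,B$ with $p=\mu$ and some $G$ satisfying~\eqref{eq:cond}. Suppose that $N\ge C_0m\log(n/\zeta)$ and that $B\le c_0\beta\zeta^2\,P*Z$ for some distribution $Z$ on $\bZ^m$. Then there is an $\eps$-private, $\delta$-exact mechanism for $n$ records.
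\end{lemma}

\begin{IEEEproof}
Let $\gamma=\eps/4$, $q=\delta/(2k)$, $v_j=w(j)-w(1)$, and
\[
\nu_j=(1-q)\mathbf 1_0+q\,\Gamma_{v_j}*\tfrac12(\mathbf 1_0+Z).
\]
The mechanism adds independent vectors with laws $\nu_2,\dots,\nu_k$ to the answer and clips the result to $\{0,\dots,n\}^m$. With probability $\delta/2$ it then replaces the result by a uniform point of this box, a folklore device in DP~\cite{canonne}. It is $\delta$-exact by a union bound.

Let $P'=P*\Gamma_{v_j}*\frac12(\mathbf 1_0+Z)$. Then $P'(s\pm v_j)\le e^{\gamma/4}P'(s)$. For small $c_0$, Lemma~\ref{lem:ratio} gives
\[
P(s\pm v_j)\le e^\gamma P(s)+(q\gamma/2)P'(s).
\]
Since $e^{\gamma/4}+\gamma/2\le e^\gamma$, the law $P*\nu_j=(1-q)P+qP'$ changes by a factor of at most $e^\gamma$ under shifts by $\pm v_j$. Further convolutions preserve this property.

Fix $P_X\in\cQ_\alpha$ and $i$. Generate each other record by tossing a coin of bias $\lambda$ and, on heads, drawing from $\mu$. By Chernoff's bound, there are at least $N$ heads except with probability $e^{-N/4}$. Given such coins, the law of the other records' answer plus the noise has $P*\nu_j$ as a convolution factor, for every $j$. Thus the clipped result $Y'$ satisfies
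\[
\bP(Y'=y\mid D_i=j)\le e^{2\gamma}\bP(Y'=y\mid D_i=j')+e^{-N/4}.
\]
The last term is at most $\frac{\eps\delta}2(n+1)^{-m}$, so the uniform replacement absorbs it. We get $M_{Y\mid D_i}(y\mid j)\le e^\eps M_{Y\mid D_i}(y\mid j')$ for all $y,j,j'$. Averaging over $j'$ proves privacy.
\end{IEEEproof}

\subsection{Covering the Bad Samples}
Taking $Z$ uniform on a box would require bad samples to have probability exponentially small in $m$. This fails for many workloads. The next lemma avoids the requirement by choosing an extremal object, in the spirit of Petridis's proof of Pl\"unnecke's inequality~\cite{petridis}.

\begin{lemma}\label{lem:cover}
Let $0<\eta\le1$, $p=\mu$, $G=cN/\log k$, and
\[
N\ge C(\tau+L)\log k\,\log(Nk/\eta).
\]
Then $B\le\eta\,P*Z$ for some distribution $Z$ on $\bZ^m$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: witnesses.} Let $f\in V\setminus\Lambda$. Values of $\tn{f}$ below $\max\tn{f}/\sqrt{2k}$ carry at most half of the energy. The others lie in $O(\log k)$ dyadic ranges. So there are an integer $a\ge0$ and a power $b$ of $1/2$ such that
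\[
A_0=\{j:1/4<2^a\tn{f(j)}\le1/2\}
\]
has $\mu(A_0)\ge b$ and
\[
u_0\le\cE(2^af)\le4^a\cE(f)\le C_1b\log k .
\]
For each $b$, fix a maximal separated subset of $\{\cE\le C_1b\log k\}$. Choose a member $g$ with $\rho(2^af-g)<\theta$, and put $A'=\{\tn{g}<2\theta\}$. If $\mu(A')\ge1/2$, the \emph{witness} of $f$ is $A=\{\tn{g}\ge4\theta\}$, and we call it \emph{removable}. Otherwise the witness is $A=[k]\setminus A'$.

In both cases $A\supseteq A_0$ and $\tn{f}\ge\theta2^{-a}$ on $A$, so
\begin{equation}\label{eq:witness}
\mu(A)\min_A\tn{f}^2\ge c\,\cE(f)/\log k .
\end{equation}
Index the witnesses by the pairs $(b,g)$ that arise, and let $\kappa=3C_1\tau\log k$. Every $b$ that arises has $C_1\tau b\log k\ge\log2$. Hence
\begin{equation}\label{eq:kraft}
\sum_Ae^{-\kappa\mu(A)}\le\sum_be^{-2C_1\tau b\log k}\le\frac12 .
\end{equation}

A witness \emph{survives} $J\subseteq[k]^2$ unless it is removable and $J$ meets $A\times A'$. If the witness of $f$ is removable, then $\tn{2^af}$ exceeds $3\theta$ on $A$ and is below $3\theta$ on $A'$. So the witness of every $f\in V_J\setminus\Lambda$ survives $J$.

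Let $n_A$ count the sampled bins in $A$. Let $\Omega_J$ be the event that $n_A\le N\mu(A)/8$ for some surviving $A$. By~\eqref{eq:kraft}, $N\mu(A)\ge16$ for all witnesses. By~\eqref{eq:witness}, outside $\Omega_J$ even the first $N-1$ sampled bins are $G$-good for $V_J$.

\emph{Step 2: an extremal pair.} Write $S$ for the answer of the sample. By linear programming duality, it suffices to prove $\sum_s\phi(s)B(s)\le\eta$ for every $\phi\ge0$ supported in $\{0,\dots,N\}^m$ with $\max_{z\in\bZ^m}\bE_\mu\phi(S+z)=1$. Fix such a $\phi$.

Let $\phi_J(s)$ be the sum of $\phi(s+t)$ over the integer vectors $t$ in the real span of $\{w(j)-w(j'):(j,j')\in J\}$. For $s\in\bZ^m$, it depends only on the restriction of $s$ to $V_J$. We now let the sampling distribution $p$ vary, and set
\[
U(p,J)=\max_{z\in\bZ^m}\bE_p\phi_J(S+z),\qquad T=2N+1 .
\]
The function $z\mapsto\bE_\mu\phi(S+z)$ is at most one and vanishes outside $[-N,N]^m$. An affine space of dimension $l$ contains at most $T^l$ integer points of this box. Therefore
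\begin{equation}\label{eq:U}
U(\mu,J)\le T^{|J|},\qquad U(p,J)\le\sum_s\phi(s)\le T^m .
\end{equation}

Call $(p,J)$ \emph{admissible} if
\[
\Phi(p,J):=\sum_{A\text{ removable, surviving }J}e^{\kappa\mu(A)-2\kappa p(A)}\le1 .
\]
Every $(\mu,J)$ is admissible by~\eqref{eq:kraft}. By compactness, some admissible pair maximizes
\[
\Psi(p,J)=\log U(p,J)-|J|\log T-\tfrac N{100}\TV(p,\mu).
\]
Let $(p,J)$ be any maximizer and write $U=U(p,J)$. Since $\Psi(\mu,\emptyset)=0$ and $m\le L$, \eqref{eq:U} gives $\TV(p,\mu)\le1/4$. It follows that $p(A)\ge\mu(A)/2$ for every surviving witness. For removable ones this is due to admissibility, and for the others to $\mu(A)>1/2$.

We claim that every distribution $p'$, with $x=\TV(p,p')$, satisfies
\begin{equation}\label{eq:stable}
U(p',J)\le Te^{Nx/50}\,U .
\end{equation}
Assume $x>0$. Form $J'$ by adding to $J$ a total of $\lceil4\kappa x\rceil$ independent pairs with law $\frac{(p-p')_+}x\otimes\mu$. A removable witness survives them with probability at most $e^{-2\kappa(p-p')_+(A)}$. Hence $\bE\,\Phi(p',J')\le\Phi(p,J)$, and $(p',J')$ is admissible for some $J'$. Now~\eqref{eq:stable} follows from $U(p',J)\le U(p',J')$, from $\Psi(p',J')\le\Psi(p,J)$, and from $4\kappa\log T\le N/100$.

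\emph{Step 3: bad samples are negligible at a maximizer.} Let $A$ survive. Obtain $p'$ by halving $p$ on $A$ and renormalizing, so that $\TV(p,p')\le p(A)/2$. By~\eqref{eq:stable}, for every $z$,
\begin{align*}
&\bE_p[\phi_J(S+z);\,n_A\le Np(A)/4]\\
&\quad\le2^{Np(A)/4}\,\bE_p[2^{-n_A}\phi_J(S+z)]\\
&\quad\le2^{Np(A)/4}(1-p(A)/2)^N\,U(p',J)\le Te^{-Np(A)/4}U .
\end{align*}
Summing over $A$ and using~\eqref{eq:kraft}, we obtain
\begin{equation}\label{eq:bad}
\bE_p[\phi_J(S+z);\Omega_J]\le\eta_1U,\qquad\eta_1=T2^{-N/(8\kappa)} .
\end{equation}
For large $C$, we have $\eta_1\le\eta k^{-C'}$ with $C'$ as large as we wish.

\emph{Step 4: every maximizer has $p=\mu$.} Let $F(z)=\bE_p\phi_J(S'+z)$, where $S'$ is the answer of $N-1$ sampled bins. Some bin has $p$-probability at least $1/k$. Conditioning the $N$th draw on that bin shows that $F\le kU$. In the same way, \eqref{eq:bad} shows that samples which are not good for $V_J$ contribute at most $k\eta_1U$ to $F$.

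Apply Lemma~\ref{lem:ratio} to $V_J$ and $N-1$ draws, with $\gamma=1/400$ and $\beta=c'/\log k$. Here $c'$ is chosen small and then $C$ large, so that~\eqref{eq:cond} holds. Multiply the inequality by $\phi_J(s+v+z)$ and sum over $s$. This gives
\begin{align*}
F(z)&\le e^\gamma F(z+v)+O\big(e^{-\gamma^2/(64\beta)}+\eta_1/\beta\big)kU\\
&\le e^\gamma F(z+v)+\gamma U .
\end{align*}
Let $z^*$ attain the maximum defining $U$. The numbers $F(z^*+w(j))$ have $p$-average $U$. So any two of them differ by at most $(e^\gamma-1+\gamma)U<U/100$.

Suppose that $p\ne\mu$, and let $p_t=p+t(\mu-p)$. The pair $(p_t,J)$ is admissible because $\Phi$ is convex in $p$. At $t=0$, the derivative of $\bE_{p_t}\phi_J(S+z^*)$ is
\[
N\sum_j(\mu-p)(j)\,F(z^*+w(j))>-\tfrac N{100}\TV(p,\mu)\,U .
\]
The penalty in $\Psi$ decreases at rate $\frac N{100}\TV(p,\mu)$. Thus $\Psi(p_t,J)>\Psi(p,J)$ for small $t>0$, a contradiction.

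Hence $p=\mu$, and by~\eqref{eq:U} the maximum of $\Psi$ is zero. So $(\mu,\emptyset)$ is itself a maximizer. For this pair, \eqref{eq:bad} with $z=0$ gives $\sum_s\phi(s)B(s)\le\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Combine Lemma~\ref{lem:mech} with Lemma~\ref{lem:cover}, taking $\eta=c_0\beta\zeta^2$. Since $m\le L$ and $u_0\ge(\log2)/\tau$, all hypotheses hold once
\[
\lambda n\ge C(\tau+L/\eps^2)\log k\,\log(n/\zeta).
\]
As $L\le2k$, this is true for every $n$ above the stated bound.
\end{IEEEproof}

\subsection{Converse}
\begin{lemma}\label{lem:L}
Let $t=\lfloor\log(1/\delta)/(2\eps)\rfloor$. No $\eps$-private mechanism is $\delta$-exact when $t\le n\le c_1Lt/(\lambda\eps)$, for a small constant $c_1$.
\end{lemma}

\begin{IEEEproof}
Take $f\in V$ with $\max f-\min f=1$ and variance $1/L$. Choose $j_0$ with $|f(j_0)-\bE_\mu f|^2\le1/L$. After subtracting $f(j_0)$ and possibly changing sign, we have $f(j_0)=0$, $\|f\|_2^2\le2/L$, and $f(j_1)\ge1/2$ for some $j_1$.

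Let $\Xi=\sum_if(D_i)-\lambda n\bE_\mu f$, a function of the answer. Under $\bP_0$ it has mean zero and variance at most $2\lambda n/L\le2c_1t/\eps$. Since $t\eps\ge\frac14\log(1/\delta)\ge1$, Bennett's inequality gives
\[
\bP_0(\Xi\ge t/8)\le\exp\Big(-\frac t{16}\log\Big(1+\frac\eps{16c_1}\Big)\Big)\le\delta .
\]
Now change $t$ entries of $z$ from $j_0$ to $j_1$. Then $\Xi$ has mean at least $t/4$ and variance at most $t^2/2$. By Cantelli's inequality, $\Xi\ge t/8$ with probability at least $1/33$. Exactness and~\eqref{eq:group} would give $(1-\delta)/33\le2\delta e^{\eps t}\le2\sqrt\delta$, which is false.
\end{IEEEproof}

Taking $\delta=10^{-4}$ proves $n^*\ge cL/(\lambda\eps^2)$. Indeed, if the range of $n$ in the lemma is empty, then $L/(\lambda\eps^2)$ is bounded and $n^*\ge1$ suffices.

For the bound involving $\tau$ we adapt the shattering argument of Alon \emph{et al.}~\cite{abch} to functions modulo one.

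\begin{lemma}\label{lem:shatter}
Let $\cF$ be a finite set of functions on $[k]$, any two of which differ by at least $\vartheta$ modulo one at some bin. Let $b\ge2/\vartheta$ be an integer. There are a set $I\subseteq[k]$ with $|I|\ge c\log|\cF|/\log^2(kb)$, numbers $a_j^0,a_j^1$ with $\tn{a_j^0-a_j^1}\ge\vartheta/2$, and functions $f_\pi\in\cF$ for $\pi\in\{0,1\}^I$, such that
\[
\tn{f_\pi(j)-a_j^{\pi_j}}\le1/b\quad\text{for all }\pi\text{ and }j\in I .
\]
\end{lemma}

\begin{IEEEproof}
Round all values modulo one to the nearest multiple of $1/b$. A \emph{configuration} is a set $I$, possibly empty, together with two rounded values at distance at least $\vartheta/2$ for each $j\in I$. Let $\sigma(\cF)$ count the configurations for which $\cF$ realizes all $2^{|I|}$ patterns.

If $|\cF|\ge2$, pair up its members. By pigeonhole there are subfamilies $\cF_0,\cF_1$, each of size at least $|\cF|/(3kb^2)$, that take two fixed distant values at one bin $j$. No configuration realized by either of them involves $j$, and one realized by both can be extended to $j$. So $\sigma(\cF)\ge\sigma(\cF_0)+\sigma(\cF_1)$. By induction, $\sigma(\cF)\ge|\cF|^{1/\log_2(3kb^2)}$. On the other hand, at most $(kb^2+1)^l$ configurations have $|I|\le l$.
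\end{IEEEproof}

\begin{IEEEproof}[Proof of the last bound in Theorem~\ref{thm:main}]
Here constants may depend on $\omega$. Let $\cF$ be separated, with $|\cF|\ge2$ and energies at most $u$. We must show that $\lambda n^*u\ge c\log|\cF|/\log^2k$. We know that $\log|\cF|\le Cm\log k$ and $\lambda n^*\ge cm$, so we may assume that $u$ is below a small constant.

By averaging, some bin $j_0$ has $\tn{f(j_0)}^2\le3u$ for at least two thirds of $\cF$. Keep these members, of which there are at least two, and replace each by $f-f(j_0)$. They vanish at $j_0$ and have energy at most $8u$. By~\eqref{eq:local}, Lemma~\ref{lem:shatter} applies to them with $\vartheta=\theta'/2$.

Let $t=\lfloor c_2\log|\cF|/\log^2k\rfloor$ for a small $c_2$. Take an $\eps$-private, $\delta$-exact mechanism for $n=\max\{n^*,t\}\le Cn^*$ records. It suffices to prove $\lambda nu\ge c\max\{1,t\}$.

First, some $f\in\cF$ and $j_1$ satisfy $\tn{f(j_1)}\ge\vartheta/2$. Represent the values of $f$ modulo one in $[-1/2,1/2]$. Under $\bP_0$, each $f(D_i)$ then has second moment at most $8\lambda u$. Suppose that $\lambda nu$ is small. By Chebyshev's inequality, $\sum_if(D_i)$ lies in a fixed arc of length $\vartheta/4$ with probability at least $0.99$. Given $D_1=j_1$, it lies in a disjoint translate of that arc with probability at least $0.99$. Privacy would give $0.99-\delta\le e(0.01+\delta)$, which is false. Hence $\lambda nu\ge c$.

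Now let $t\ge1$ and write $\chi(x)=e^{2\pi\mathrm ix}$. Choose an integer $Q$ with $\cos(\pi\vartheta/2)^Q\le1/400$, and use Lemma~\ref{lem:shatter} with a constant $b\ge1600\pi Q$. Let $g$ be the sum of $Q$ independent copies of $f_\pi$, with $\pi$ uniform, and let $g'$ be an independent copy of $g$. For $j\in I$, the values $\chi((g-g')(j))$ are within $1/400$ of independent variables whose means have modulus at most $1/400$. By Hoeffding's inequality, their average has modulus at most $1/100$, except with probability $4e^{-c|I|}$. So for small $c_2$,
\begin{equation}\label{eq:orth}
\bE\Big|\frac1{|I|}\sum_{j\in I}\chi\big((g-g')(j)\big)\Big|^t\le5\cdot100^{-t}.
\end{equation}

Let $S'$ be the answer of the last $n-t$ records under $\bP_0$. For fixed $g$, put $\varphi_g=\bE\chi(S'(g))$. Each factor of $\varphi_g$ has real part at least $1-2\pi^2\lambda\cE(g)$, and $\cE(g)\le8Q^2u$. So $|\varphi_g|\ge e^{-C\lambda nu}$. For $x\in I^t$ define
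\[
R(y,x)=\bE_g\Big[\varphi_g^{-1}\chi\Big(y(g)-\sum_{i\le t}g(x_i)\Big)\Big].
\]
The variable $R(S'+S(x),x)$ has mean one, so its second moment is at least one. Under $z=(x,j_0,\dots,j_0)$, the first $t$ records equal $x$ with probability at least $2^{-t}$. By exactness and~\eqref{eq:group}, the second moment of $R(Y,x)$ under $\bP_0$ is at least $\frac12(2e)^{-t}$.

For each fixed $y$, however, \eqref{eq:orth} bounds the average of $|R(y,x)|^2$ over $x\in I^t$ by $5e^{2C\lambda nu}100^{-t}$. Hence $e^{2C\lambda nu}\ge18^t/10\ge1.8^t$, and $\lambda nu\ge ct$.
\end{IEEEproof}

\section{PML Analysis of Contingency Tables}
Suppose that a record has $d$ attributes, so that the bins form the group $\bZ_{k_1}\times\dots\times\bZ_{k_d}$. A \emph{marginal table of order $r$} is the histogram of $r$ chosen attributes. In this section constants may depend on $r$.

For any family of marginal tables, $V$ is invariant under translations. Hence $\sum_lb_l(j)^2=m$ for every $j$, and
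\begin{equation}\label{eq:lev}
L\le4m,\qquad\|f\|_\infty^2\le m\|f\|_2^2\quad\text{for }f\in V .
\end{equation}

\subsection{Arbitrary Families of Tables}
\begin{theorem}\label{thm:tables}
Every family of marginal tables of order at most $r$, with $m$ linearly independent counts, satisfies
\[
\frac{cm}{\lambda\eps^2}\le n^*\le\frac{Cm}\lambda\Big(\log^3k+\frac1{\eps^2}\Big)\log k\,\log\frac1{\alpha\eps\delta}.
\]
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:main}, it suffices to show $\tau\le Cm\log^3k$. A function belongs to $V$ exactly when its mixed differences vanish along every minimal set of attributes contained in no table. Such a set has at most $r+1$ elements, so the workload is $2^{r+1}$-local.

Let $\cF$ be separated with energies at most $u$. By~\eqref{eq:net}, we may assume $t=\lfloor c/u\rfloor\ge1$. Apply Lemma~\ref{lem:shatter} with $\vartheta=\theta'$ and $b=\lceil32/\theta'\rceil$. Choose independent uniform signs $\sigma_l$, patterns $\pi^l$ and translations $x_l$, and form
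\[
F=\sum_{l=1}^t\sigma_lf_{\pi^l}(\,\cdot-x_l)\in V .
\]
For $j\in I$, the value $\sigma_lF(j+x_l)$ differs modulo one from $f_{\pi^l}(j)$ by a variable with second moment at most $tu\le c$.

Reveal the signs, the translations, and the part in~\eqref{eq:net} that contains $F$, with $\xi=\theta'/16$. Then each of the $t|I|$ independent bits $\pi_j^l$ can be recovered with probability at least $0.9$. Fano's inequality gives $t|I|\le Cm\log(2m/\xi)$. Hence $\log|\cF|\le C|I|\log^2k\le Cum\log^3k$.
\end{IEEEproof}

\subsection{An All-or-Nothing Law for Binary Attributes}
When $k=2^d$, powers of $\log k$ are powers of $d$, so removing them matters. Say that a mechanism has \emph{error $\sigma$} if, on every database, the root mean square error over all table entries is at most $\sigma$ with probability at least $0.9$.

\begin{theorem}\label{thm:binary}
Fix $r\ge1$ and consider all marginal tables of order $r$ of $d\ge C$ binary attributes. Let $\lambda,\eps\ge2^{-d}$.

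(a) The threshold for exact publication is
\[
n^*=\Theta_r\Big(\frac{d^r\,(d+\log(1/\delta))}{\lambda\eps^2}\Big).
\]

(b) If $d/\eps\le n\le c\,d^{r+1}/(\lambda\eps^2)$, the optimal error of $\eps$-private mechanisms is
\[
\Theta_r\Big(\min\Big\{\sqrt{nd/\eps},\ d^{(r+1)/2}/\eps\Big\}\Big),
\]
and this order is attained by an $\eps$-DP mechanism.
\end{theorem}

Here $V$ consists of the polynomials of degree at most $r$ on $\{0,1\}^d$, and $m=\Theta_r(d^r)$. We use Bonami's inequality $\bE h^4\le9^r\|h\|_2^4$ for $h\in V$~\cite{odonnell}. It yields the following integer-valued relative of the Kindler--Safra theorem (see~\cite{odonnell}).

\begin{lemma}\label{lem:round}
If $f\in V$ and $\cE(f)\le u_r:=9^{-r}/1296$, then $\|f-g\|_2^2\le2\cE(f)$ for some $g\in\Lambda$.
\end{lemma}

\begin{IEEEproof}
We use induction on $r+d$, the case of constant $f$ being clear. Write $f=f_0+x_d(f_1-f_0)$, where by symmetry $\cE(f_0)\le\cE(f)$. The difference $f_1-f_0$ has degree at most $r-1$ and energy at most $4\cE(f)$. Approximating both terms by induction gives $g\in\Lambda$ such that $h=f-g$ has $\|h\|_2^2\le(\sqrt2+\sqrt8)^2\cE(f)=18\cE(f)$. Since $h^2\le\tn{h}^2+4h^4$, Bonami's inequality improves this to
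\[
\|h\|_2^2\le\cE(f)+1296\cdot9^r\cE(f)^2\le2\cE(f).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:binary}]
\emph{Sensitivities.} Lemma~\ref{lem:round} and~\eqref{eq:lev} give $u_0\ge c/m$. We show that $\tau\le Cmd$ by the perceptron argument. For $u>u_r$, the required bound on $\cN(u)$ follows from~\eqref{eq:net}. For $u\le u_r$, a function of energy at most $u$ equals, modulo $\Lambda$, some $h$ with $\|h\|_2^2\le2u$.

While some $j$ has $|h(j)|\ge\theta/2$, subtract $\pm\frac\theta{2m}\sum_lb_l(j)b_l$ from $h$, with the sign of $h(j)$. Each step lowers $\|h\|_2^2$ by at least $\theta^2/(4m)$. Two functions with the same sequence of steps are not separated. Hence $\cN(u)\le(2k+1)^{8um/\theta^2}$, as required.

\emph{Good samples.} For every $f\in V$ we have $\bE\tn{f}^4\le C\cE(f)^2$. This is trivial if $\cE(f)>u_r$, and otherwise follows from Lemma~\ref{lem:round} and Bonami's inequality. An average of $N$ independent copies of $W\ge0$ is below $\bE W/2$ with probability at most $\exp(-N(\bE W)^2/(8\bE W^2))$~\cite{maurer}. So, for a fixed $f$, a uniform sample has $\frac1N\sum_i\tn{f(x_i)}^2\ge\cE(f)/2$ except with probability $e^{-cN}$.

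Apply this to one function from each part in~\eqref{eq:net}, with $\xi=\sqrt{u_0}/10$. If $N\ge Cm\log m$, all these inequalities hold except with probability $e^{-cN}$. By the triangle inequality, every $f$ with $\rho(f)\ge\theta$ then satisfies
\[
\Big(\frac1N\sum_i\tn{f(x_i)}^2\Big)^{1/2}\ge\Big(\frac{0.9}{\sqrt2}-0.1\Big)\sqrt{\cE(f)}\ge\frac{\sqrt{\cE(f)}}2 .
\]
The case $0<\rho(f)<\theta$ follows by subtracting the nearest element of $\Lambda$ and scaling to supremum norm $\theta$. So the sample is $(N/4)$-good.

\emph{Upper bound in (a).} Take $G=N/4$, and let $Z$ be uniform on $\{-N,\dots,N\}^m$. Then $B\le e^{-cN}(2N+1)^mP*Z$. Since $L$ and $1/u_0$ are $O(m)$, and $\lambda,\eps\ge2^{-d}$, all hypotheses of Lemma~\ref{lem:mech} hold when $N\ge Cm(d+\log(1/\delta))/\eps^2$.

\emph{Upper bound in (b).} For $q$ counting queries on $k$ bins, \cite[Thm.~1]{nikolov} provides an $\eps$-DP mechanism whose expected root mean square error is
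\[
O\big(\min\{\sqrt{n\log k/\eps},\ \sqrt{q\log k}/\eps\}\big).
\]
Such a mechanism is $\eps$-private. Take $q=2^r\binom dr$ and apply Markov's inequality.

\emph{Lower bound in (b).} We adapt the packing method~\cite{ht,nikolov}. Code the attributes by $\pm1$, and let $d'=\lfloor d/2\rfloor$ and $m'=\binom{d-d'}{r-1}$. Let $\psi(y)\in\{\pm1\}^{m'}$ list the monomials of degree $r-1$ in the last $d-d'$ attributes. Put
\[
b=\lfloor d'/(16\eps)\rfloor,\qquad t=\min\{\lceil m'/2\rceil,\lfloor n/b\rfloor\}.
\]
For uniform $y$, the matrix $\bE\psi(y)\psi(y)^\top$ is the identity. So we can choose $y_1,\dots,y_t$ such that each $\psi(y_i)$ is at distance at least $\sqrt{m'/2}$ from the span of the earlier ones. For $x_1,\dots,x_t\in\{\pm1\}^{d'}$, set
\[
W(x)=b\sum_{i=1}^tx_i\otimes\psi(y_i),\qquad R=b\sqrt{td'm'/8}.
\]

Fix a target vector and draw $x$ uniformly. Use the Gram--Schmidt basis of the $\psi(y_i)$, and reveal the bits of $x_t,\dots,x_1$ in that order. Each bit determines one more coordinate of $W(x)$. With conditional probability at least $1/2$, that coordinate misses the target by at least $b\sqrt{m'/2}$. To be closer than $R$ to the target, $W(x)$ must have fewer than $td'/4$ misses. By Hoeffding's inequality, this has probability at most $e^{-td'/8}$.

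Let $z(x)$ contain $b$ copies of each $(x_i,y_i)$, padded with a fixed bin $j_0$. The sum over the database of a monomial of degree $r$ is a signed sum of the entries of one table. Under $\bP_{z(x)}$, its mean is $1-\lambda$ times its value on $z(x)$, and its variance is at most $2\lambda n$. So a mechanism with error $\sigma$ yields an estimate of $W(x)$ that, with probability at least $1/2$, is within
\[
C(\sigma+\sqrt{\lambda n})\sqrt{d'm'} .
\]
Suppose that this quantity is less than $R$. By~\eqref{eq:group}, under $\bP_0$ the estimate is closer than $R$ to $W(x)$ with probability at least $\frac12e^{-\eps tb}\ge\frac12e^{-td'/16}$. Averaging over $x$ contradicts the bound $e^{-td'/8}$.

Hence $\sigma\ge cb\sqrt t-\sqrt{\lambda n}$. The first term has the order stated in (b). In the given range of $n$, the second term is at most half of the first.

\emph{Lower bound in (a).} A $\delta$-exact mechanism has error zero, so (b) gives $n^*\ge cd^{r+1}/(\lambda\eps^2)$. Lemma~\ref{lem:L} gives $n^*\ge cm\log(1/\delta)/(\lambda\eps^2)$, since its range is nonempty for large $d$.
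\end{IEEEproof}

The mechanism in part (a) is explicit. Although it involves $2^d-1$ noise directions, the expected number of active ones is below $\delta$, and only those need to be sampled.

\section{Discussion and Conclusions}
The results have two consequences for context-aware privacy. First, the small gain found for large $k$ in~\cite{source} is not a limitation of the prior class. Under the same assumption and the same pointwise guarantee, marginal tables can be published exactly from a database that occupies a vanishing fraction of the bins. Theorem~\ref{thm:binary} also marks the limit of this benefit: below the threshold, no mechanism beats DP by more than a constant factor.

Second, sensitivity has a counterpart in the PML framework, and it has two components. The real sensitivity $L$ compares the influence of one record with the variance supplied by the others. The modular sensitivity $\tau$ captures what residues of the counts reveal.

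The guarantees rest on the class $\cQ_\alpha$. They do not cover an adversary who knows all other records, and several releases from one database must be treated as a single workload. We have not optimized constants, and for a general workload the distribution $Z$ is obtained from a large linear program. It remains open to close the logarithmic gaps in Theorems~\ref{thm:main} and~\ref{thm:tables}, and to characterize the threshold for workloads that are not local.

\end{document}
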